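# One Restart Suffices: The Complexity of Markov Equilibrium in Almost Acyclic Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary Markov coarse correlated equilibria (CCE) of discounted stochastic games are PPAD-hard to approximate, yet backward induction finds them whenever play cannot revisit a state. We ask how much recurrence the hardness needs, and show that one transition is enough. Computing a $10^{-3}$-perfect CCE is PPAD-hard in two-player, turn-based games with binary actions and discount factor $1/2$, even if the transition graph becomes acyclic when a single edge is deleted. The proof shows that Pure-Circuit is PPAD-hard with only two feedback wires. At exponentially small error, hardness holds for two-player games with two states, one of them absorbing. We complement these results with an algorithm for games in which $k$ states meet all cycles and play returns to these states or ends within $H$ steps. For a fixed number of players and a fixed discount factor, it runs in time $(k/\epsilon)^{O(kH)}$ times a polynomial. Thus hardness requires one of $k$, $H$ and $\log(1/\epsilon)$ to be large, and any one of them suffices. For a fixed number of states and players, we also give an approximation scheme whose running time is polylogarithmic in $1/(1-\gamma)$.

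## 1 Introduction

Stochastic games [Sha53] are the standard model of agents who act repeatedly in a shared, changing environment. The simplest behavior in such a game is *stationary*: what the agents do depends only on the current state. Daskalakis, Golowich and Zhang [DGZ22] proved that approximate stationary equilibria are PPAD-hard to compute, even with two players and even for the permissive notion of coarse correlated equilibrium (CCE). Related results were obtained by Jin, Muthukumar and Sidford [JMS22], Hansen and Nie [HN25], and Farina, Kontogiannis, Panageas and Pollatos [FKPP26].

Two easy cases stand next to this hardness. If the game has one state, a CCE is the solution of a linear program. If play never revisits a state, as in a finite-horizon game whose states record the time, backward induction solves one such program per state. The hardness therefore comes from *recurrence*. In the known reductions the transition graph copies the wiring of a circuit with many feedback wires, and they say nothing about games with few ways of returning to an earlier state.

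Such games are common. An episodic task that resets when it ends has one state through which all cycles pass. So does a normal-form game that is replayed with a probability depending on the actions. There is also reason to expect these games to be easy. Only the players' values at the reset state are unknown, so one might guess these few numbers and finish by backward induction. For zero-sum simple stochastic games, a bounded number of states meeting all cycles does give a polynomial-time algorithm [ACS14]. This leads to our question:

> *How much recurrence does it take to make stationary equilibria hard?*

Appendix A discusses further related work.

**Overview of results.** We measure recurrence by the number $k$ of *restart states*, which together meet every cycle, and by the length $H$ of the *episodes* between restarts (Definition 2.3). Table 1 summarizes our answer.

- Theorem 3.1 shows PPAD-hardness at constant accuracy for games that are acyclic except for one edge. It keeps the restrictions of the perfect-equilibrium theorem of [DGZ22]: two players, turn-based moves and discount factor $1/2$. It rests on Theorem 3.3, which says that the Pure-Circuit problem of [DFHM24] is hard with two feedback wires.
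- Theorem 3.2 shows PPAD-hardness at exponentially small error for games with two states, one of them absorbing.
- Theorem 4.1 gives an algorithm showing that the long episodes in the first result and the high accuracy in the second are both needed.
- Theorem 4.2 shows that, when there are few states, a discount factor close to $1$ cannot replace high accuracy as a source of hardness.

| Restart states $k$ | Episode length $H$ | Accuracy $\epsilon$ | Complexity |
|---|---|---|---|
| $0$ | any | $2^{-\mathrm{poly}(n)}$ | Polynomial (backward induction) |
| $\mathrm{poly}(n)$ | $1$ | constant | PPAD-hard [DGZ22] |
| $1$ | $\mathrm{poly}(n)$ | constant | **PPAD-hard (Theorem 3.1)** |
| $1$ | $1$ | $2^{-\mathrm{poly}(n)}$ | **PPAD-hard (Theorem 3.2)** |
| $O(1)$ | $O(1)$ | $1/\mathrm{poly}(n)$ | **Polynomial (Theorem 4.1)** |
| $O(1)$ | $O(\log n)$ | constant | **Polynomial (Theorem 4.1)** |

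*Table 1: Computing an $\epsilon$-perfect CCE of a two-player game of size $n$ with discount factor $1/2$.*

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\Delta(\mathcal T)$ for the distributions on a finite set $\mathcal T$. The expression $x=y\pm\delta$ means $|x-y|\le\delta$. Lipschitz constants refer to the $\ell_\infty$ norm.

## 2 Problem Formulation & Preliminaries

### 2.1 Stochastic games

An $m$-player stochastic game $\mathbb G$ consists of:

- a set $\mathcal S$ of $S$ states;
- action sets $\mathcal A_i$, with product $\mathcal A$;
- rewards $r_i:\mathcal S\times\mathcal A\to[-1,1]$;
- transitions $\mathbb P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$;
- a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$.

All of these are given explicitly in binary, and $|\mathbb G|$ is the length of the description. The game is *turn-based* if each state has an *owner* whose action alone determines the rewards and the transition there.

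A stationary policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. Its value functions are
$$V_i^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^{t-1}r_i(s_t,a_t)\ \Big|\ s_1=s\Big],$$
$$Q_i^\pi(s,a)=(1-\gamma)r_i(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V_i^\pi(s').$$
Let $V_i^{\dagger,\pi_{-i}}$ be the optimal value of player $i$ when the others play the marginal $\pi_{-i}$. This is the value of a Markov decision process, so a stationary policy attains it at all states.

### 2.2 Equilibrium notions

**Definition 2.1** ([DGZ22]). A stationary policy $\pi$ is an *$\epsilon$-perfect CCE* if $V_i^{\dagger,\pi_{-i}}(s)-V_i^\pi(s)\le\epsilon$ for all $i$ and $s$. It is an *$\epsilon$-stationary CCE* if this holds for each $i$ on average over $s\sim\mu$.

A CCE that is a product distribution at every state is a Nash equilibrium (NE). Exact perfect NE always exist [Fin64]. In turn-based games only the owner's marginal matters, so CCE and NE are equivalent.

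We allow a *sink*: an absorbing state at which all rewards are $0$.

**Lemma 2.2.** *Suppose that $\mathbb G$ is turn-based, or has only one state besides the sink. If $\pi$ is an $\epsilon$-perfect CCE, then for all $i$, $s$ and $b\in\mathcal A_i$,*
$$\mathbb E_{a\sim\pi(s)}Q_i^\pi(s,(b,a_{-i}))-V_i^\pi(s)\le\epsilon .$$

*Proof.* Let $\rho$ be the left side, and assume $\rho>0$. Let player $i$ play $b$ at $s$ and her marginal of $\pi$ elsewhere. In both cases this leaves the expected rewards and transitions unchanged away from $s$. Her vector of gains $g$ therefore satisfies $g=\rho\mathbf 1_s+\gamma Pg$, where $P$ is the resulting transition matrix. Hence $\rho\le g(s)\le\epsilon$. ∎

### 2.3 Restart states and episodes

The *transition graph* has the non-sink states as vertices. It has an edge $s\to s'$ if $\mathbb P(s'|s,a)>0$ for some $a$.

**Definition 2.3.** A *restart set* is a set $R$ of vertices that meets every directed cycle, including self-loops. The *height* of a vertex is
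$$h(s)=1+\max\{h(s'):\ s\to s',\ s'\notin R\},$$
where $\max\emptyset=0$. The *episode length* is $H=\max_s h(s)$. We write $k=|R|$.

From any state, play reaches $R$ or the sink within $H$ steps. Every game has the trivial restart set consisting of all vertices, for which $H=1$.

### 2.4 PPAD and pure circuits

A *pure circuit* [DFHM24] has nodes with values $x(v)\in\{0,1,\bot\}$. The values $0$ and $1$ are called *pure*. There are two types of gate.

- $\mathrm{NOR}(u,u'\mid v)$: if $x(u)=x(u')=0$ then $x(v)=1$, and if $x(u)=1$ or $x(u')=1$ then $x(v)=0$.
- $\mathrm{PURIFY}(u\mid v_1,v_2)$: at least one of $x(v_1),x(v_2)$ is pure, and if $x(u)$ is pure then both equal it.

We allow $u=u'$, and a node may feed any number of gates.

**Definition 2.4** (Two-Wire Circuit). We are given an *acyclic* pure circuit with two input nodes $\mathrm{in}_1,\mathrm{in}_2$ and two designated nodes $\mathrm{out}_1,\mathrm{out}_2$. Each non-input node is an output of exactly one gate. The task is to find an assignment that satisfies all gates and the two *feedback constraints*: for $i=1,2$, if $x(\mathrm{out}_i)$ is pure then $x(\mathrm{in}_i)=x(\mathrm{out}_i)$.

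## 3 PPAD-hardness results with one restart state

Our main theorem says that a single edge separates backward induction from PPAD-hardness.

**Theorem 3.1** (One back edge). *Computing a $10^{-3}$-perfect CCE, or equivalently NE, is PPAD-hard in two-player turn-based games with two actions, rewards in $[0,1]$ and $\gamma=1/2$. This holds even if the transition graph becomes acyclic when one edge is deleted.*

In a turn-based game the gain from a best response is nonnegative at every state. So, with $\mu$ uniform, computing a $(10^{-3}/S)$-stationary CCE of the same games is also PPAD-hard. We do not know whether this averaged notion is hard at constant accuracy when $k=1$.

The episodes in Theorem 3.1 are long. At high accuracy, episodes of length one suffice.

**Theorem 3.2** (Two states). *Computing an $\epsilon$-perfect CCE, with $\epsilon$ given in binary, is PPAD-hard in two-player games with $\gamma=1/2$ that have one state besides the sink. The same holds for $\epsilon$-stationary CCE when play starts at that state.*

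Theorem 3.1 is derived from the following result.

**Theorem 3.3.** *Two-Wire Circuit is PPAD-hard.*

With one feedback wire the problem is solvable in polynomial time (Remark 5.4).

### 3.1 Proof overview for Theorems 3.1–3.3

Consider the plan of guessing the two values at the restart state to within $\epsilon$, solving the remaining acyclic game, and checking the guess. The difficulty is that the acyclic game can have many approximate equilibria for the same guess. A nearly indifferent player may mix in any proportion, and the players who move before her can amplify her choice. The search has only two dimensions, but it can require exponential resolution.

To exploit this, we unfold one ternary signal into a position on a path with $2^n$ vertices. The position is written in Gray code, so an ambiguous bit can only blur two adjacent vertices. The pure signals $0$ and $1$ unfold to the ends of the path. Two signals then specify a point of an exponentially fine grid, up to one cell. We evaluate a hard two-dimensional Brouwer function there and feed back the direction in which it moves each coordinate. A pure direction would send that coordinate to the boundary, where the function points the other way. Hence both directions change within the cell, which must be near a fixed point.

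To turn the circuit into a game, we use gadgets in which a player either takes a fixed reward or moves to a state where the opponent's action pays her. Both feedback wires can share one edge, because a state carries two values, one for each player.

For Theorem 3.2 we start from a bimatrix game whose payoff matrices sum to a matrix of rank two. It becomes strategically zero-sum once two averages of the players' strategies are frozen. We arrange for these averages to be the two continuation values. In the resulting stage game, correlation does not help the players.

## 4 Algorithms for Games with Few Restart States

### 4.1 The algorithm

Algorithm 1 makes the guessing plan work by using a separate grid of guesses at each height. The grids become finer as the height grows, and the solutions are interpolated between grid points. Let $d=mk$, and let $\mathcal Z=[-1,1]^{[m]\times R}$ be the set of guesses for the values at the restart states.

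**Algorithm 1** (Backward induction on nested grids).

1. Set $\delta=1/\lceil 6/(\epsilon(1-\gamma))\rceil$, $K=2d/\delta$, and $\mathcal Z_h=\mathcal Z\cap K^{-h}\mathbb Z^d$.
2. For each non-sink state $s$, in order of increasing height, define $\pi(s;\cdot):\mathcal Z\to\Delta(\mathcal A)$ and $w(s;\cdot):\mathcal Z\to[-1,1]^m$ as follows.
   - Let $\bar w_i(s';z)$ be $z_{i,s'}$ if $s'\in R$, be $0$ if $s'$ is the sink, and be $w_i(s';z)$ otherwise. Define the stage game
   $$q_i(s,a;z)=(1-\gamma)r_i(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}\bar w_i(s';z).$$
   - For each $y\in\mathcal Z_{h(s)}$, let $\pi(s;y)$ be an exact CCE of the normal-form game $q(s,\cdot\,;y)$. Let $w(s;y)$ be its payoff vector, rounded toward zero to multiples of $\delta$.
   - Extend both functions to $\mathcal Z$ by multilinear interpolation on the cells of $\mathcal Z_{h(s)}$.
3. Search $\mathcal Z_{H+1}$ for a point $z$ with $w_i(s;z)=z_{i,s}\pm\delta$ for all $i\in[m]$ and $s\in R$. Return the policy $s\mapsto\pi(s;z)$, with an arbitrary action at the sink.

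### 4.2 Guarantees

**Theorem 4.1.** *Given a game, a restart set of size $k\ge1$ with episode length $H$, and $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-perfect CCE in time*
$$\Big(\frac{2mk}{\epsilon(1-\gamma)}\Big)^{O(mkH)}\cdot\mathrm{poly}(|\mathbb G|).$$

Fix $m=2$ and $\gamma=1/2$, and write $n=|\mathbb G|$. If $k$, $H$ and $\log(1/\epsilon)$ are all $n^{o(1)}$, the running time is $2^{n^{o(1)}}$. Conversely, for any $c>0$, the problem is PPAD-hard if one of the three may be as large as $n^c$ and the other two are suitable constants. This follows by padding the instances of [DGZ22], Theorem 3.1 and Theorem 3.2, respectively.

Theorem 4.1 leaves open whether a game with few states could be hard at constant accuracy when $\gamma$ is exponentially close to $1$. The next theorem rules this out.

**Theorem 4.2.** *For $\epsilon\in(0,1)$, an $\epsilon$-perfect CCE of any $m$-player game with $S$ states can be computed in time*
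$$\Big(\frac{2S}{\epsilon}\log_2\frac{2}{1-\gamma}\Big)^{O(mS)}\cdot\mathrm{poly}(|\mathbb G|).$$
*For fixed $m$ and $S$, this is polynomial in $|\mathbb G|$ and $1/\epsilon$.*

### 4.3 Proof overview for Theorems 4.1 and 4.2

Theorem 4.1 uses the linearity of the CCE constraints: an interpolation of the CCEs of nearby games is an approximate CCE. Each height multiplies the Lipschitz constant by $K$, and Brouwer's theorem shows that the final search succeeds.

For Theorem 4.2, rounding values additively would require an error of order $\epsilon(1-\gamma)$. We instead round the *gaps* between values multiplicatively. The error in each step is then proportional to how far the value moves in that step. A process that takes $S$ values and is nearly a supermartingale moves a total distance of $O(S)$ in expectation, regardless of the horizon.

## 5 Proofs for Section 3

### 5.1 Additional preliminaries for PPAD

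A *linear circuit* is an acyclic circuit built from rational constants, addition, $\max$, and multiplication by rational constants. From a linear circuit of size $L$ one can compute a Lipschitz bound $\Lambda\le2^{\mathrm{poly}(L)}$.

**Theorem 5.1** ([Meh14, Theorem 14]). *Given a linear circuit computing $F:[0,1]^2\to[0,1]^2$, it is PPAD-hard to find a fixed point of $F$.*

It is equally hard to find $z$ with $\|F(z)-z\|_\infty\le\eta$, for $\eta$ given in binary (see [EY10]). Indeed, freeze the choice that each $\max$ gate makes on input $z$. Minimizing $\|F(z')-z'\|_\infty$ over the inputs $z'$ consistent with these choices is a linear program of size $\mathrm{poly}(L)$. Its optimum is either $0$ or at least $2^{-\mathrm{poly}(L)}$, so for small enough $\eta$ it yields an exact fixed point.

We also use the analogous standard fact for bimatrix games [CDT09, EY10]. For a game of size $L$ there is $\eta=2^{-\mathrm{poly}(L)}$ such that any $\eta$-approximate NE can be rounded to an exact NE in polynomial time.

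### 5.2 Two feedback wires suffice

We use three basic constructions.

*Boolean gates.* From NOR we obtain NOT, OR and AND. They are correct on pure inputs. Moreover, OR outputs $1$ if some input is $1$, and AND outputs $0$ if some input is $0$, whatever the other inputs are.

*Majority.* For $r\in\{3,5\}$, take the OR, over all sets of $(r+1)/2$ inputs, of their AND. If more than half of the $r$ inputs have the same pure value, this circuit outputs that value.

*Samples.* Chain $r-1$ PURIFY gates, feeding the second output of each into the next. The $r$ remaining outputs are called *samples* of the input. If the input is pure, all samples equal it. In any case at most one sample is $\bot$, because a gate whose first output is $\bot$ passes on a pure value.

A string $g\in\{0,1\}^n$ is the *Gray code* of the integer whose $j$th most significant bit is $g_1\oplus\dots\oplus g_j$. A *resolution* of a ternary string is a string obtained by replacing each $\bot$ by $0$ or $1$.

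**Lemma 5.2** (Unfolding). *There is an acyclic pure circuit of size $O(n)$ with one input $t_1$ and outputs $g_1,\dots,g_n$ such that, in every assignment satisfying its gates:*

1. *at most one $g_j$ is $\bot$, and in that case the two resolutions of $g$ encode consecutive integers;*
2. *if $t_1=0$ then $g$ encodes $0$, and if $t_1=1$ then $g$ encodes $2^n-1$.*

*Proof.* For $j=1,\dots,n$, take three samples $c_1,c_2,c_3$ of $t_j$, and set
$$g_j=\mathrm{MAJ}(c_1,c_2,c_3),\qquad t_{j+1}=(c_1\vee c_2\vee c_3)\wedge\neg(c_1\wedge c_2\wedge c_3).$$
If $t_j$ is pure, then $g_j=t_j$ and $t_{j+1}=0$. So $t_1=0$ gives $g=00\cdots0$ and $t_1=1$ gives $g=10\cdots0$. These encode $0$ and $2^n-1$.

Now let $j$ be the first index with $g_j=\bot$. At least two samples of $t_j$ are pure. They disagree, since otherwise the majority would be pure. Hence $t_{j+1}=1$, and the part of $g$ after position $j$ is $10\cdots0$, or is empty if $j=n$. The integers encoded by the two resolutions agree on their first $j-1$ bits. From position $j$ on, their bits are $01\cdots1$ and $10\cdots0$, so they are consecutive. ∎

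*Proof of Theorem 3.3.* Let $F$ and $\eta$ be as in Section 5.1, and let $\Lambda$ be a Lipschitz bound for $F$. Choose $n$, polynomially bounded, so that $N=2^n-1\ge(\Lambda+1)/\eta$. For $p\in\{0,\dots,N\}^2$ and $i\in\{1,2\}$, define
$$\lambda_i(p)=\begin{cases}1&\text{if }p_i=0,\\ 0&\text{if }p_i=N,\\ \mathbf 1[F_i(p/N)\ge p_i/N]&\text{otherwise.}\end{cases}$$
Since $F_i$ takes values in $[0,1]$, the displacement $F_i(p/N)-p_i/N$ is nonnegative when $\lambda_i(p)=1$ and nonpositive when $\lambda_i(p)=0$. A Boolean circuit $B$ of polynomial size computes $(\lambda_1(p),\lambda_2(p))$ from the Gray codes of $p_1$ and $p_2$.

Our pure circuit has three stages.

1. Unfold $\mathrm{in}_1$ and $\mathrm{in}_2$ by Lemma 5.2, obtaining $2n$ code bits.
2. Take five samples of each code bit. For $\ell\in[5]$, feed the $\ell$th samples to a separate copy of $B$.
3. Let $\mathrm{out}_i$ be the majority of the five outputs for $\lambda_i$.

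Fix a solution, and let $P$ be the set of grid points encoded by resolutions of the code bits. By Lemma 5.2, $P$ has $\ell_\infty$-diameter at most $1$. At most two code bits are $\bot$, and each has at most one sample equal to $\bot$. So at least three copies of $B$ receive the code of a point of $P$.

**Claim 5.3.** *Neither $\lambda_1$ nor $\lambda_2$ is constant on $P$.*

Suppose that $\lambda_i\equiv b$ on $P$. Then three copies of $B$ output $b$, so $\mathrm{out}_i=b$. The feedback constraint gives $\mathrm{in}_i=b$. By Lemma 5.2, every $p\in P$ has $p_i=0$ if $b=0$, and $p_i=N$ if $b=1$. In both cases $\lambda_i(p)=1-b$, a contradiction. This proves the claim.

Take any $p\in P$ and put $z=p/N$. Each coordinate of the displacement is $(\Lambda+1)$-Lipschitz. By the claim, it takes a nonnegative and a nonpositive value within distance $1/N$ of $z$. Hence $\|F(z)-z\|_\infty\le(\Lambda+1)/N\le\eta$. ∎

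**Remark 5.4.** One feedback wire is easy. Evaluate NOR as $1-u-u'$ and PURIFY as $(2u,2u-1)$, all clipped to $[0,1]$, and read fractional values as $\bot$. This satisfies every gate. For a circuit with $L$ gates, the output is a $2^L$-Lipschitz function $f$ of the input, and $f(0),f(1)\in\{0,1\}$. Either an endpoint is a fixed point, or $f(0)=1$ and $f(1)=0$. In the latter case, $O(L)$ bisection steps find an input with fractional output, and there the feedback constraint is vacuous.

### 5.3 Sending both wires through one edge

We now prove Theorem 3.1. Fix an instance of Two-Wire Circuit, and set $\gamma=1/2$ and $\epsilon=10^{-3}$.

**Gate states.** A gate state is specified by an owner, a *threshold* $\theta\in[0,1/2]$, a *target* distribution over states, and a *sign*. The owner has two options.

- *Look*: she receives $0$, and the next state is drawn from the target.
- *Stop*: she receives $\theta/2$, and the next state is the sink.

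At a positive state, looking is action $1$ and stopping is action $0$. At a negative state the labels are reversed. In both cases the other player receives $3/4$ if action $1$ is played, and $0$ otherwise.

**The game.** Each node $v$ gives three gate states: a *main state* $v$ and two *repeaters* $v'$ and $v''$. Player 2 owns the main state $\mathrm{in}_2$, and player 1 owns all other main states. Ownership alternates along $v,v',v''$. Let $\mathrm{port}_i(v)$ be the repeater of $v$ that player $i$ does not own. The parameters are as follows.

| State | Sign | Threshold | Target |
|---|---|---|---|
| repeater $v'$ | $+$ | $1/2$ | $v$ |
| repeater $v''$ | $+$ | $1/2$ | $v'$ |
| $v$ in $\mathrm{NOR}(u_1,u_2\mid v)$ | $-$ | $1/4$ | $\mathrm{port}_1(u_1)$ or $\mathrm{port}_1(u_2)$, each with probability $1/2$ |
| $v_1$ in $\mathrm{PURIFY}(u\mid v_1,v_2)$ | $+$ | $1/4$ | $\mathrm{port}_1(u)$ |
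| $v_2$ in $\mathrm{PURIFY}(u\mid v_1,v_2)$ | $+$ | $1/2$ | $\mathrm{port}_1(u)$ |
| $\mathrm{in}_1$ and $\mathrm{in}_2$ | $+$ | $3/32$ | $s_{\rm end}$ |

Besides the sink there are two more states, $s_{\rm end}$ and $s_{\rm start}$, at which rewards are $0$ and actions have no effect. From $s_{\rm end}$ play moves to $s_{\rm start}$. From $s_{\rm start}$ it moves to $\mathrm{port}_1(\mathrm{out}_1)$ or $\mathrm{port}_2(\mathrm{out}_2)$, each with probability $1/2$.

Play runs through the acyclic circuit from outputs to inputs. Deleting the edge $s_{\rm end}\to s_{\rm start}$ therefore leaves an acyclic graph. Note also that every target consists of $s_{\rm end}$ or of gate states owned by the opponent of the current owner.

**Signals.** Let $\pi$ be an $\epsilon$-perfect CCE, and let $U_i=2V_i^\pi\ge0$ be the unnormalized values. For a gate state $s$ owned by player $i$, define:

- $\pi(s)$, the probability that she plays action $1$;
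- the *signal* $\sigma(s)=U_{3-i}(s)$;
- the *reading* $y(s)$, the expectation of $U_i$ under the target of $s$.

**Lemma 5.5.** *If player $i$ owns the gate state $s$, then $\theta/2-2\epsilon\le U_i(s)\le1/2$. Moreover,*
$$\tfrac34\pi(s)\le\sigma(s)\le\tfrac34\pi(s)+\tfrac14,$$
*and $\sigma(s)\le\pi(s)$ if $s$ is positive. Finally, if $y(s)\ge\theta+\Delta$ with $\Delta>0$, she stops with probability at most $4\epsilon/\Delta$. If $y(s)\le\theta-\Delta$, she looks with probability at most $4\epsilon/\Delta$.*

*Proof.* Fix a player $j$, and let $M$ be the maximum of $U_j$ over all states. Let $M'$ be its maximum over $s_{\rm start}$, $s_{\rm end}$, the sink, and the gate states that $j$ owns. Then $M'\le\max\{1/4,M/2\}$. From any other state, play moves to a state counted in $M'$, so $U_j\le 3/4+M'/2$ there. These two inequalities give $M\le1$ and $M'\le1/2$.

The signal is the expected immediate reward $\frac34\pi(s)$ plus a continuation term. That term lies between $0$ and $1/4$ times the probability of looking. At a positive state this probability is $\pi(s)$. This proves the bounds on $\sigma$.

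In units of $U_i$, looking is worth $y(s)/2$ to the owner and stopping is worth $\theta/2$. By Lemma 2.2, $U_i(s)$ is within $2\epsilon$ of the larger of the two. This gives the lower bound on $U_i(s)$. It also shows that an action worse by at least $\Delta/2$ has probability at most $4\epsilon/\Delta$. ∎

Decode the main states by setting $x(v)=0$ if $\pi(v)\le1/5$, $x(v)=1$ if $\pi(v)\ge4/5$, and $x(v)=\bot$ otherwise. Since $4\epsilon/(1/50)=1/5$, Lemma 5.5 has the following consequence.

> (∗) If the reading of a main state differs from its threshold by at least $1/50$, the state decodes to the label of the better action.

**Lemma 5.6.** *If $x(v)=0$, both repeaters of $v$ have signal at most $0.04$. If $x(v)=1$, both have signal at least $0.72$.*

*Proof.* If $x(v)=0$, then $y(v')=\sigma(v)\le0.4$. Lemma 5.5 with $\Delta=0.1$ gives $\sigma(v')\le\pi(v')\le0.04$. If $x(v)=1$, then $y(v')=\sigma(v)\ge0.6$. Hence $\pi(v')\ge0.96$ and $\sigma(v')\ge0.72$. The same argument then applies to $v''$, whose reading is $\sigma(v')$. ∎

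*Proof of Theorem 3.1.* By Theorem 3.3, it suffices to show that $x$ solves the circuit. We apply (∗) and Lemma 5.6 to each constraint.

*NOR.* If both inputs are $0$, the reading is at most $0.04$. The better action is to stop, which has label $1$. If some input is $1$, the reading is at least $0.36$. The better action is to look, which has label $0$.

*PURIFY.* The two outputs have the same reading $y$. If $y\ge3/8$ then $x(v_1)=1$, and if $y\le3/8$ then $x(v_2)=0$. So one output is pure. If the input is $0$, then $y\le0.04$ and both outputs are $0$. If it is $1$, then $y\ge0.72$ and both are $1$.

*Feedback.* Player $i$ owns $\mathrm{in}_i$, and its reading is
$$U_i(s_{\rm end})=\tfrac18\Big(\sigma\big(\mathrm{port}_i(\mathrm{out}_i)\big)+U_i\big(\mathrm{port}_{3-i}(\mathrm{out}_{3-i})\big)\Big).$$
The second state is a repeater that player $i$ owns. By Lemma 5.5 its term lies in $[0.248,\,0.5]$, whatever the other wire carries. If $x(\mathrm{out}_i)=0$, the reading is at most $0.54/8=0.0675$. If $x(\mathrm{out}_i)=1$, it is at least $0.968/8=0.121$. Both numbers differ from the threshold $3/32=0.09375$ by more than $1/50$. Hence $x(\mathrm{in}_i)=x(\mathrm{out}_i)$. ∎

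### 5.4 Games with two states

The *rank* of a bimatrix game $(A,B)$ is the rank of $A+B$. The next lemma is known; [ADF+26] attribute it to Chen et al. (2016). For completeness we give a proof, which adapts the linear programming encoding of [Meh14].

**Lemma 5.7.** *Computing an exact NE of a bimatrix game of rank at most two is PPAD-hard.*

*Proof.* Let $F$ be as in Theorem 5.1. Clip its inputs to $[0,1]$, so that $F:\mathbb R^2\to[0,1]^2$. Using $\max\{x,y\}=x+\max\{0,y-x\}$, rewrite the circuit as
$$u^*_j(z)=\max\{0,\ (b+Cz+Wu^*(z))_j\}\quad(j\in[n]),\qquad F(z)=(u^*_{n-1}(z),u^*_n(z)).$$
Here $W$ is strictly lower triangular, and all coefficients have polynomial bit length. Let $\omega\ge1$ bound the entries of $W$ in absolute value. Put $c_j=(1+2\omega)^{n-j}$ and $\rho=2\sum_jc_j$. Then $c_l-2\omega\sum_{j>l}c_j=1$ for every $l$.

Let $\kappa_{n-1}=\kappa_n=4$. Choose the other $\kappa_j>0$, of polynomial bit length, with $\kappa_j\ge 2n\,u_j^*(z)$ for all $z\in[0,4]^2$. Define two simplices and a Lagrangian:
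$$X=\Big\{u\ge0:\sum_j u_j/\kappa_j\le1\Big\},\qquad Y=\Big\{y\ge0:\sum_jy_j\le\rho\Big\},$$
$$\mathcal L(u,y;z)=c\cdot u+y\cdot(b+Cz+Wu-u).$$
Write $z(u)=(u_{n-1},u_n)$. Then $z(u)\in[0,4]^2$ for all $u\in X$, and $u^*(z)\in X$ for all $z\in[0,4]^2$.

One player chooses $y\in Y$ and receives $\mathcal L(u,y;z(u))$. The other chooses $u\in X$ and receives $-\mathcal L(u,y;0)$. Both payoffs are affine in each player's choice, so this is a bimatrix game on the vertices of the simplices. The payoffs sum to $y\cdot Cz(u)$, which has rank at most two.

Let $(\hat u,\hat y)$ be an NE, and fix $z=z(\hat u)$ and $u^*=u^*(z)$. The difference $\mathcal L(u,y;z)-\mathcal L(u,y;0)$ does not depend on $u$. So $(\hat u,\hat y)$ is a saddle point of $\mathcal L(\cdot,\cdot\,;z)$, and $\hat u$ minimizes over $X$ the function
$$\max_{y\in Y}\mathcal L(u,y;z)=c\cdot u+\rho\,e(u),\qquad e(u)=\max\big\{0,\ \max_j(b+Cz+Wu-u)_j\big\}.$$

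For $u\in X$, let $\xi=u-u^*$. Since $u_j\ge\max\{0,(b+Cz+Wu)_j\}-e(u)$, we have $-\xi_j\le e(u)+\omega\sum_{l<j}|\xi_l|$. It follows that
$$\xi_j\ge|\xi_j|-2e(u)-2\omega\sum_{l<j}|\xi_l|.$$
Multiplying by $c_j$ and summing gives $c\cdot u+\rho e(u)\ge c\cdot u^*+\|\xi\|_1$. As $e(u^*)=0$, the unique minimizer is $u^*$. Thus $\hat u=u^*(z)$, and so $z=F(z)$. ∎

*Proof of Theorem 3.2.* Take a game of rank at most two. After scaling, we may write
$$A(a,b)+B(a,b)=f_1(a)g_1(b)+f_2(a)g_2(b),$$
with $A$, $B$, $f_i$ and $g_i$ all bounded by $1$ in absolute value. Put $J=A-f_1g_1$. Then $|J|\le2$, $A=J+f_1g_1$ and $B=-J+f_2g_2$.

For $\tau\in(0,1/8]$, define a stochastic game with $\gamma=1/2$, a state $s$ and the sink. At $s$ the rewards are
$$r_1(a,b)=\tfrac12\big(g_1(b)+\tau J(a,b)\big),\qquad r_2(a,b)=\tfrac12\big(f_2(a)-\tau J(a,b)\big).$$
Play stays at $s$ with probability $2\tau(2+f_1(a)+g_2(b))\in[0,1]$, and otherwise moves to the sink. When play starts at $s$, the two notions of Definition 2.1 coincide.

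Let $\pi$ be a $\tau^2$-perfect CCE, and let $\alpha,\beta$ be the marginals of $\pi(s)$. We extend $f_i$, $g_i$, $A$, $B$ and $J$ to independent mixed strategies by taking expectations. Put $z_i=4V_i^\pi(s)\in[-4,4]$. Then
$$4Q_1^\pi(s,(a,b))=g_1(b)+\tau\big[J(a,b)+z_1(2+f_1(a)+g_2(b))\big],$$
$$4Q_2^\pi(s,(a,b))=f_2(a)+\tau\big[-J(a,b)+z_2(2+f_1(a)+g_2(b))\big].$$
Averaging over $\pi(s)$ gives $z_1=g_1(\beta)\pm18\tau$ and $z_2=f_2(\alpha)\pm18\tau$.

Now apply Lemma 2.2. The terms that depend only on the opponent's action cancel. For all actions $a'$ and $b'$ we obtain
$$J(a',\beta)+z_1f_1(a')\le\mathbb E_{\pi(s)}J+z_1f_1(\alpha)+4\tau,$$
$$-J(\alpha,b')+z_2g_2(b')\le-\mathbb E_{\pi(s)}J+z_2g_2(\beta)+4\tau.$$
Adding these inequalities removes $\mathbb E_{\pi(s)}J$, the only term that depends on the correlation. Replacing $z_1$ by $g_1(\beta)$ and $z_2$ by $f_2(\alpha)$ costs at most $72\tau$. Therefore
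$$A(a',\beta)+B(\alpha,b')\le A(\alpha,\beta)+B(\alpha,\beta)+80\tau .$$
Each player's best-response gain at $(\alpha,\beta)$ is nonnegative, so each is at most $80\tau$. For a suitable $\tau=2^{-\mathrm{poly}}$, we can round $(\alpha,\beta)$ to an exact NE of $(A,B)$. Lemma 5.7 completes the proof. ∎

## 6 Proofs for Section 4

### 6.1 Proof of Theorem 4.1

The function $w(s;\cdot)$ interpolates values in $[-1,1]$ on a grid of mesh $K^{-h(s)}$. It is therefore $2dK^{h(s)}$-Lipschitz. Every successor of $s$ is in $R$, is the sink, or has smaller height. So $q_i(s,a;\cdot)$ is $2dK^{h(s)-1}$-Lipschitz.

**Lemma 6.1.** *For every $z\in\mathcal Z$, non-sink state $s$, player $i$ and action $b\in\mathcal A_i$,*
$$\mathbb E_{a\sim\pi(s;z)}q_i(s,a;z)\ge w_i(s;z)-2\delta,$$
$$\mathbb E_{a\sim\pi(s;z)}q_i(s,(b,a_{-i});z)\le w_i(s;z)+2\delta .$$

*Proof.* Let $y$ be a corner of a cell of $\mathcal Z_{h(s)}$ containing $z$. The payoffs $q(s,\cdot\,;y)$ and $q(s,\cdot\,;z)$ differ by at most $2d/K=\delta$. The distribution $\pi(s;y)$ is an exact CCE of the former game, and $w(s;y)$ is within $\delta$ of its payoff vector. So both inequalities hold for the game $q(s,\cdot\,;z)$ with the pair $(\pi(s;y),w(s;y))$ in place of $(\pi(s;z),w(s;z))$. They are linear in this pair, and interpolation takes the same convex combination of both components. ∎

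*The search succeeds.* The map $\Phi(z)=(w_i(s;z))_{i\in[m],s\in R}$ is continuous from $\mathcal Z$ to itself, so it has a fixed point. The Lipschitz constant of $\Phi(z)-z$ is at most $2dK^H+1\le2\delta K^{H+1}$. Some point of $\mathcal Z_{H+1}$ is within $K^{-H-1}/2$ of the fixed point, and it passes the test in step 3.

*The output is an equilibrium.* Let $z$ be the point found and $\pi$ the returned policy. Put $u_i(s)=\bar w_i(s;z)$. Then $u_i(s)=w_i(s;z)\pm\delta$ at every non-sink state. By Lemma 6.1, at every state the expectation of $(1-\gamma)r_i(s,a)+\gamma u_i(s')$ is at least $u_i(s)-3\delta$ under $\pi$. Under any deviation of player $i$ it is at most $u_i(s)+3\delta$. Iterating these inequalities gives
$$V_i^\pi\ge u_i-\frac{3\delta}{1-\gamma},\qquad V_i^{\dagger,\pi_{-i}}\le u_i+\frac{3\delta}{1-\gamma}.$$
The gap is at most $6\delta/(1-\gamma)\le\epsilon$.

*Running time.* Each grid has $K^{O(dH)}$ points, and each interpolation involves $2^d$ of them. Because the stored values are rounded, every linear program has size polynomial in $|\mathbb G|$ and $dH\log K$. ∎

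### 6.2 A verification lemma independent of the discount factor

For $w\in[-1,1]^{\mathcal S}$, and with $s'\sim\mathbb P(\cdot|s,a)$, define
$$D_i^w(s,a)=(1-\gamma)\big(r_i(s,a)-w(s)\big)+\gamma\,\mathbb E\big[w(s')-w(s)\big],$$
$$M^w(s,a)=(1-\gamma)+\gamma\,\mathbb E\,|w(s')-w(s)|.$$
The first quantity is the Bellman residual of $w$. The second measures how far $w$ moves in one step.

**Lemma 6.2.** *Let $0\le\delta\le1/(4S)$, and let $\pi$ be a stationary policy.*

1. *If $\mathbb E_{a\sim\pi(s)}[(D_i^w-\delta M^w)(s,a)]\le0$ for all $s$, then $V_i^\pi\le w+18S\delta$.*
2. *If $\mathbb E_{a\sim\pi(s)}[(D_i^w+\delta M^w)(s,a)]\ge0$ for all $s$, then $V_i^\pi\ge w-18S\delta$.*

*Proof.* Negating $r_i$ and $w$ reduces the second part to the first. Write $D(s)$ and $M(s)$ for the averages of $D_i^w$ and $M^w$ over $\pi(s)$. Run $\pi$ from a state $s_1$, and put $T=\sum_{t\ge1}\gamma^{t-1}\mathbb E M(s_t)<\infty$. By telescoping,
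$$V_i^\pi(s_1)-w(s_1)=\sum_{t\ge1}\gamma^{t-1}\mathbb E D(s_t)\le\delta T .$$
It remains to show that $T\le18S$.

We use the concave potential $\varphi(x)=\sum_{u\in\mathcal S}\min\{x,w(u)\}$, which has a kink at each value of $w$. On $[-1,1]$ we have $|\varphi|\le S$. For $x=w(s)$ and any $x'$,
$$\varphi(x')-\varphi(x)\le\lambda_s(x'-x)-\tfrac12|x'-x|,\qquad\lambda_s=\tfrac12+\#\{u:w(u)>x\}\in[0,S].\tag{1}$$
Indeed, the term $u=s$ changes by exactly $\frac12(x'-x)-\frac12|x'-x|$. A term with $w(u)>x$ changes by at most $x'-x$. The remaining terms cannot increase.

For one step of $\pi$ from $s$, the hypothesis gives $\gamma\,\mathbb E[w(s')-w(s)]\le\delta M(s)+2(1-\gamma)$. Combining this with (1) and $S\delta\le1/4$ yields
$$\gamma\,\mathbb E\big[\varphi(w(s'))-\varphi(w(s))\big]\le-\tfrac14M(s)+\big(2S+\tfrac12\big)(1-\gamma).$$
Apply this at $s=s_t$, take expectations, and sum with weights $\gamma^{t-1}$. The left side becomes
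$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb E\varphi(w(s_t))-\varphi(w(s_1))\ \ge\ -2S.$$
Hence $T/4\le4S+\frac12$, and $T\le18S$. ∎

### 6.3 Completion of the proof of Theorem 4.2

Set $\eta=1/\lceil180S/\epsilon\rceil$, $\delta=5\eta$ and $\tau=\eta(1-\gamma)/S$. Let
$$\Gamma=\{0\}\cup\big\{\tau(1+\eta)^j:\ j\in\mathbb Z_{\ge0},\ \tau(1+\eta)^j\le2\big\}.$$
Let $\mathcal W$ be the set of vectors $w\in[-1,1]^{\mathcal S}$ whose smallest entry is a multiple of $\eta$, and whose consecutive entries in sorted order differ by elements of $\Gamma$. We can enumerate $\mathcal W$ from at most $S!\,(2/\eta+1)|\Gamma|^{S-1}$ candidates, where $|\Gamma|=O(\eta^{-1}\log(2/\tau))$.

**Lemma 6.3.** *For every $v\in[-1,1]^{\mathcal S}$ there is $w\in\mathcal W$ with $|D_i^v(s,a)-D_i^w(s,a)|\le\delta M^w(s,a)$ for all $i$, $s$ and $a$.*

*Proof.* Sort the entries of $v$. Round the smallest entry down to a multiple of $\eta$, and round each consecutive gap $g$ down to an element $g'\in\Gamma$. This defines $w$ with $-1\le w\le v$, and $0\le g-g'\le\eta g'+\tau$. Summing over the gaps between two states gives
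$$\big|(v(s')-v(s))-(w(s')-w(s))\big|\le\eta\,|w(s')-w(s)|+\eta(1-\gamma).$$
Comparing with the smallest entry gives $|v(s)-w(s)|\le4\eta$. Substituting both bounds into the definition of $D_i$ proves the lemma. ∎

The algorithm enumerates all tuples $(w_1,\dots,w_m)\in\mathcal W^m$. For each tuple and each state $s$, it looks for $\pi(s)\in\Delta(\mathcal A)$ satisfying the linear constraints
$$\mathbb E_{a\sim\pi(s)}\big[(D_i^{w_i}+\delta M^{w_i})(s,a)\big]\ge0\qquad\text{for all }i,$$
$$\mathbb E_{a\sim\pi(s)}\big[(D_i^{w_i}-\delta M^{w_i})(s,(b,a_{-i}))\big]\le0\qquad\text{for all }i\text{ and }b\in\mathcal A_i.$$
It returns $\pi$ as soon as all $S$ systems are feasible.

*Some tuple succeeds.* Let $\pi^*$ be an exact perfect NE, with values $v_i$. At every state, the expectation of $D_i^{v_i}$ is zero under $\pi^*$, and is nonpositive under any deviation of player $i$. Round each $v_i$ by Lemma 6.3. Then $\pi^*$ satisfies all the constraints for the rounded tuple.

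*Any returned policy is correct.* Apply part 2 of Lemma 6.2 to $\pi$. Apply part 1 to the policy in which player $i$ plays a stationary best response to $\pi_{-i}$. Together they give
$$V_i^{\dagger,\pi_{-i}}-V_i^\pi\le36S\delta\le\epsilon.$$

The algorithm solves at most $S|\mathcal W|^m$ linear programs, each of size polynomial in $|\mathbb G|$ and $|\Gamma|$. This gives the stated running time. ∎

## A Related Work

**Hardness of stationary equilibria.** The results of [DGZ22] and [JMS22] reduce from generalized circuits. Hansen and Nie [HN25] gave a simpler reduction from Pure-Circuit, valid for every $\epsilon<(3-2\sqrt2)/288\approx6\cdot10^{-4}$ with $\gamma=1/2$ and rewards in $[0,1]$. Our gate states are a variant of their gadgets. Theorem 3.1 has a slightly larger constant, which we have not optimized. Farina et al. [FKPP26] proved hardness when one player controls all transitions. The constant-accuracy results of [DGZ22, FKPP26] for the averaged notion assume the PCP-for-PPAD conjecture, of which a proof was announced in [Ope26]; we do not use it. None of these results bounds the number of restart states.

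**Low-dimensional fixed points.** The hardness of two-dimensional Brouwer problems is due to Chen and Deng [CD09], and we use Mehta's version [Meh14]. Hardness results that keep this low-dimensional structure, such as [Meh14, DFS20], concern exact or exponentially accurate equilibria. Theorem 3.3 keeps it at constant accuracy. Evaluating a Boolean circuit on several samples to outvote faulty ones goes back to [DGP09, CDT09], and the PURIFY gate and its use for sampling come from [DFHM24]. Gray codes with one undefined bit are used in exact real computation [Tsu02] and in metastability-containing hardware [FFL18]. What Lemma 5.2 adds is a way to generate such a code from a single ternary signal.

**Games with few states.** The closest precedent for Theorem 3.2 is the reduction of Anagnostides et al. [ADF+26] from rank-two games to constant-expectation correlated equilibria. It also adds dominant payoff terms that depend only on the opponent's action. They deduce hardness for normal-form correlated equilibria with independent recommendations in finite-horizon Markov games, a setting in which Markov CCE are easy. Their approximation scheme, like ours in Theorem 4.2, guesses values and then solves linear programs. Jin et al. [JMS22] give an approximation algorithm for turn-based games with a constant number of states. Theorem 4.2 allows simultaneous moves and discount factors exponentially close to $1$. Its potential argument is in the spirit of Doob's upcrossing inequality.
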